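# Dynamic Strategy Selection with Persistent Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cordoni, Sancetta and Zhao estimate a rule for switching among strategies by iterated regressions. We ask what this rule does when the predictors move little between decisions. With two strategies, the fitted value difference converges to a constrained least-squares fit whose budget is the switching cost. For linear regressors this is a Lasso. The behaviour of the rule then depends on dimension. With one predictor, the population rule is nearly optimal once the regressors are rich enough. With two or more, it stops switching altogether for almost every choice of smooth regressors, however accurate, and for additive polynomials as soon as two predictors are selected. The whole gain from dynamic selection is lost, even with infinite data. A small slack in the decision threshold removes the failure. For two strategies we prove a regret bound for the modified rule which gives consistency in every dimension, uniformly in the decision frequency.

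## 1 Introduction

This paper studies an estimated rule for switching among strategies when its predictors are persistent. In Cordoni, Sancetta and Zhao (2023; henceforth CSZ), an investor observes exogenous predictors, holds one of finitely many strategies, and pays a cost $c$ to change it. Action values are estimated by iterated regressions on the predictors and on a simulated previous action. Their application uses an additive quadratic in predictors scaled to $[-1,1]$. These include twelve-month trends, interest rates and inflation, all of which move slowly. It is natural to ask what the algorithm delivers as the predictors become more persistent or, equivalently, as the time $h$ between decisions goes to zero.

The answer is that it can cease to act. The regressions treat every date in the switching region as a fresh opportunity to switch. The normal equation for the intercept therefore forces the average amount by which a fitted value difference exceeds $c$ to be of order $h$. The true difference meets this requirement by being almost flat on the switching region. A smooth fit typically cannot be flat, and meets it by shrinking the region to a few points or to a set of codimension two. A diffusion hits points in one dimension, but it does not hit such sets in higher dimensions.

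The fitted values themselves remain accurate. This suggests switching as soon as the fitted difference exceeds $c-\eta$, for a small slack $\eta>0$. We show that this works, with no change to the regressions.

Existing guarantees do not address the question. The general bound of CSZ multiplies the approximation error by $(1-\gamma)^{-2}$, where $\gamma$ is the discount factor. For optimal stopping, the policy bound of Tsitsiklis and Van Roy (1999) multiplies it by $(1-\gamma)^{-3/2}$; see also Van Roy (2010). Here $1-\gamma$ is of order $h$, so these two bounds diverge. Aïd et al. (2014) obtain convergence in switching problems by refining a local basis together with the time step. Approximation factors that stay bounded as $h\to0$ are known for policy evaluation (Mou and Zhu, 2024) and for control of the drift (Mou, 2026), and Blanchet et al. (2026) give frequency-uniform regret bounds for controlled diffusions. A lump-sum cost adds an obstacle to the problem, and it is the obstacle that separates accurate values from good decisions here.

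That action gaps vanish with the time step is well known (Baird, 1994; Tallec et al., 2019), and Mladenov et al. (2019) propose a fictitious switching cost as a remedy. Small gaps alone do not explain our result, since they are equally small with one predictor.

Several of our tools are borrowed. The reduction of two strategies to a double obstacle problem is classical (Hamadène and Jeanblanc, 2007). Our approximation lemma is a discrete-time analogue of that of Falk (1974). Counting switches by a Dirichlet form comes from transition path theory (E and Vanden-Eijnden, 2006). The slack is the device behind $\varepsilon$-optimal stopping times (Shiryaev, 1978) and discrete free boundaries (Nochetto, 1986).

There are three contributions. First, we identify the limit of the algorithm (Theorem 1). Second, we show that its policy fails with two or more predictors and succeeds with one (Theorems 2 and 4). Third, we give a non-asymptotic regret bound for the rule with slack that does not deteriorate as $h\to0$ (Theorems 3 and 4). The failure is proved for any number of strategies, and the other results for two.

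Section 2 sets up the problem and Section 3 recalls the algorithm. Section 4 gives examples, Section 5 states the results, and Section 6 concludes. The Appendix discusses the assumptions, and the Supplement contains the proofs.

## 2 Problem Setup

The predictors $(X_t)_{t\ge0}$ form a stationary Markov chain with law $\mu$ and transition operator $P$. Strategy $a$ in the finite set $\mathcal A$ has return $R^a_{t+1}$, whose conditional mean given the past is a bounded function $r_a(X_t)$. Each switch costs $c>0$, and net returns are discounted by $\gamma\in(0,1)$.

We start from $X_0\sim\mu$ and an independent, uniformly distributed strategy $A_{-1}$. The *gain* $G(\pi)$ of a policy is its expected discounted net return minus that of never switching. The optimal gain is $G^*$, and the *regret* is $\mathcal R(\pi)=G^*-G(\pi)$. This is the $L_1$ version of the loss in CSZ.

The optimal value of choosing $a'$ while holding $a$ is $q^*_{a'}(x)-c1_{\{a\ne a'\}}$, where

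$$q_a^*=r_a+\gamma P(Mq^*)_a,\qquad (Mq)_a=\max_{a'}\big\{q_{a'}-c1_{\{a\neq a'\}}\big\}.$$

With two strategies we take $\mathcal A=\{-1,1\}$ and write $r=r_1-r_{-1}$ and $D^*=q_1^*-q_{-1}^*$. Let $[x]_c=\mathrm{sign}(x)\min\{|x|,c\}$. Subtracting the two equations gives

$$D^*=r+\gamma P[D^*]_c. \tag{1}$$

Put $u^*=[D^*]_c$ and $g^*=D^*-u^*$. We call $g^*$ the overshoot. By (1), $|g^*|\le|r|$ pointwise, so $D^*$ is nearly flat on the switching region when $r$ is small.

For a function $v$ and $0\le\eta\le c$, the rule $\pi_\eta(v)$ selects $1$ if $v(X_t)>c-\eta$, selects $-1$ if $v(X_t)<-(c-\eta)$, and otherwise keeps the current strategy. The rule $\pi_0(D^*)$ is optimal.

## 3 Estimation Algorithm

Let $\mathcal F$ be a finite-dimensional space of regressors containing the constants. CSZ regress the reward plus the discounted fitted value on $\mathcal F$ and on dummies for an independently simulated previous action. We omit their ridge penalty and cap, and return to them in the Appendix. In the population, the dummies reproduce the cost exactly and the rest of the target is independent of the simulated action. Their algorithm then becomes

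$$q_a^{(j)}=\Pi\big(r_a+\gamma P(Mq^{(j-1)})_a\big),\qquad q^{(0)}=0,$$

where $\Pi$ is the $L_2(\mu)$ projection onto $\mathcal F$. In a sample, we use each observation with every value of the previous action, which removes the simulation noise. In both cases a fixed point $q=(q_a)$, $q_a\in\mathcal F$, solves

$$\mathbb E_n\Big[\big(q_a(X_t)-R_{t+1}^a-\gamma(Mq)_a(X_{t+1})\big)w(X_t)\Big]=0,\qquad w\in\mathcal F,\ a\in\mathcal A. \tag{2}$$

Here $\mathbb E_n$ is the average over $t=1,\dots,n$, and $\mathbb E_\infty$ is the expectation. The *fitted rule* moves to a maximiser of $q_{a'}(X_t)$ when this exceeds the fitted value of the current strategy by more than $c$.

With two strategies the fitted rule is $\pi_0(D)$, where $D=q_1-q_{-1}$. In the population, $D$ is the unique fixed point of $v\mapsto\Pi(r+\gamma P[v]_c)$. This map is a contraction in $L_2(\mu)$, as in Tsitsiklis and Van Roy (1999). Our modification is to use $\pi_\eta(D)$ instead.

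## 4 Examples

In each example there are two strategies, $\gamma=e^{-\delta h}$ and $r=hf$, with $\delta$, $c$ and $f$ fixed. The first example is a direct calculation. The other two apply the results of Section 5.

**Example 1** (Gaussian predictor). Let $X_t$ be a standard normal autoregression with coefficient $\varrho=e^{-h}$. Take $f(x)=x$ and regressors $1,x$. By symmetry the population fit is $D(x)=\theta x$, and Stein's identity gives $\theta=h+\gamma\varrho\theta\Pr(|\theta X_0|\le c)$. The switching threshold $b=c/\theta$ therefore solves

$$hb/c=1-\gamma\varrho+\gamma\varrho\Pr(|X_0|>b).$$

Hence $b\sim\sqrt{2\ln(1/h)}$, and the switching region escapes to infinity. One might blame the unbounded support. The next examples show that bounding the predictors is not enough.

**Example 2** (Linear regressors). Let the predictors be $d\ge2$ independent Brownian motions reflected at $\pm1$ and observed at intervals $h$. Take $f(x)=\beta^{\mathrm T}x$ with $|\beta_1|\ge|\beta_2|\ge\cdots$ and $\beta_2\ne0$, and use affine regressors. By Theorem 1, $D$ converges to $\theta^{\mathrm T}x$, where $\theta$ minimises

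$$\sum_l\Big(\theta_l-\frac{\beta_l}{\delta+3/2}\Big)^2\quad\text{subject to}\quad\sum_l|\theta_l|\le c.$$

This is a Lasso (Tibshirani, 1996), so the switching cost selects variables. A second predictor enters when $c>(|\beta_1|-|\beta_2|)/(\delta+3/2)$. By Theorem 2, the rule then stops switching as $h\to0$. Yet the optimal gain stays bounded away from zero for every $c$ below

$$\bar c=\frac{\sum_l|\beta_l|}{\delta}\Big(1-\frac{\tanh\sqrt{2\delta}}{\sqrt{2\delta}}\Big).$$

This value is obtained by solving $\delta w-w''/2=x$ with $w'(\pm1)=0$.

**Example 3** (Adding a relevant predictor). In Example 2 take $d=2$ and $f(x)=x_1+x_2$, and use additive polynomials of any fixed positive degree. The limit in Theorem 1 is unique, hence odd and symmetric in $x_1,x_2$. It is nonzero, because a small multiple of $f$ does better than zero. It therefore depends on both predictors, and the rule stops switching for every $c$, every $\delta$ and every degree.

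Now drop $x_2$ from the regressions. By independence, we obtain the one-predictor problem with $f=x_1$. By Theorem 4, for $c<\bar c/2$ and a sufficiently high degree, the population rule has a gain bounded away from zero as $h\to0$. Adding a relevant predictor thus destroys the entire gain, with no estimation error involved.

## 5 Analysis of the Algorithm

### 5.1 Additional Notation

We write $\mu v=\int v\,d\mu$, $\langle v,w\rangle=\mu(vw)$, and $|\cdot|_p$ for the $L_p(\mu)$ norm. The Sobolev norm is given by $|v|_{H^1}^2=|v|_2^2+\mu|\nabla v|^2$. The symbol $\lesssim$ hides constants that do not depend on $h$ or $n$.

Define

$$\Gamma=I-\gamma P,\qquad |v|_\Gamma^2=\langle\Gamma v,v\rangle .$$

Then $(1-\gamma)|v|_2^2\le|v|_\Gamma^2\le2|v|_2^2$. Let $\kappa\ge1$ be the least constant such that $|\langle\Gamma v,w\rangle|\le\kappa|v|_\Gamma|w|_\Gamma$ for all $v,w$. It is finite, and it equals one for a reversible chain.

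With two strategies, we measure the error of $v$ as an approximation to $D^*$ by

$$\mathrm{Err}(v)=\frac{1}{1-\gamma}\Big\{\tfrac12\big|[v]_c-u^*\big|_\Gamma^2+\big\langle g^*,u^*-[v]_c\big\rangle+\tfrac12\big|v-[v]_c-g^*\big|_2^2\Big\}. \tag{3}$$

All three terms are nonnegative. We put $\mathrm{Approx}=\inf_{v\in\mathcal F}\mathrm{Err}(v)$.

### 5.2 Assumptions

**Assumption 1** (Predictors). The law $\mu$ has a density on $[-1,1]^d$ that is bounded away from zero and infinity. For $h\in(0,1]$, $P=e^{-hL}$, where $L$ is the self-adjoint operator associated with the form

$$\mathcal E(v,w)=\int\nabla v^{\mathrm T}\Sigma\nabla w\,d\mu,\qquad v,w\in H^1.$$

The matrices $\Sigma(x)$ are symmetric, with eigenvalues bounded away from zero and infinity. Moreover, $\mathbb E|X_1-X_0|^4\lesssim h^2$.

**Assumption 2** (Rewards). We have $\gamma=e^{-\delta h}$, $r_a=hf_a$ and $\mathbb E|R^a_{t+1}|^2\lesssim h$. The constants $\delta,c>0$ and the bounded functions $f_a$ do not depend on $h$.

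**Assumption 3** (Regressors). The space $\mathcal F$ is a finite-dimensional subspace of $C^2([-1,1]^d)$ that contains the constants and does not depend on $h$.

**Assumption 4** (No Dominant Strategy). For all $a,a'$, $\mu(f_{a'}-f_a)<\delta c$.

The *persistent limit* means that $h\to0$ with either $n=\infty$ or $nh\to\infty$. We write $\mathcal E_\delta=\mathcal E+\delta\langle\cdot,\cdot\rangle$ and, with two strategies, $f=f_1-f_{-1}$.

### 5.3 The Limit of the Algorithm

**Theorem 1.** *Suppose that Assumptions 1–3 hold with two strategies. In the persistent limit, with probability tending to one, the iterations converge to the unique solution $q$ of (2). Moreover, $\max_a|q_a|_\infty=O_P(1)$, and $D$ converges in probability to*

$$D_0=\arg\min\Big\{\tfrac12\mathcal E_\delta(v,v)-\langle f,v\rangle:\ v\in\mathcal F,\ |v|_\infty\le c\Big\}. \tag{4}$$

Up to a constant, the objective is half the squared $\mathcal E_\delta$ distance from $v$ to $(\delta+L)^{-1}f$, the present value of the return difference. For affine $v$, the norm $|v|_\infty$ is the $\ell_1$ norm of the coefficients.

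### 5.4 Failure of the Fitted Rule

Let $\tau$ be the date of the first switch when the fitted rule is run on a new path. We say that the rule *freezes* if $\mathbb E[\gamma^\tau\mid q]\to0$ in probability. The calendar time $h\tau$ of its first switch then diverges.

Call $\mathcal F$ *thin* if each of its nonconstant members has finitely many maximisers. This is the typical case.

**Proposition 1.** *Let $\varphi_1,\dots,\varphi_K\in C^2([-1,1]^d)$. For Lebesgue almost every choice of polynomials $p_1,\dots,p_K$ of degree at most $2K+1$, the span of $1,\varphi_1+p_1,\dots,\varphi_K+p_K$ is thin.*

**Theorem 2.** *Suppose that Assumptions 1–4 hold with $d\ge2$, together with one of the following conditions.*

*(a) The space $\mathcal F$ is thin, and $q$ is a solution of (2) with $\max_a|q_a|_\infty=O_P(1)$.*

*(b) There are two strategies, $\mathcal F$ consists of additive polynomials, and $D_0$ depends on at least two predictors.*

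*Then, in the persistent limit, the fitted rule freezes and its gain is at most $o_P(1)$, even before switching costs are deducted. In contrast, $\liminf_{h\to0}G^*>0$ whenever*

$$c<\bar c:=\max_{a,a'}\big|(\delta+L)^{-1}(f_{a'}-f_a)\big|_\infty .$$

Condition (a) allows any number of strategies. With two, its boundedness requirement holds by Theorem 1. The cost $c$ in the algorithm may be an inflated one, so inflating the cost by a fixed amount does not help.

### 5.5 The Rule with Slack

The next result needs none of Assumptions 1–4. Let $N'$ be the expected discounted number of switches of the policy that is optimal at cost $c/2$.

**Theorem 3.** *Consider two strategies, any stationary Markov chain, and any finite-dimensional $\mathcal F\subset L_2(\mu)$. The population fit satisfies $\mathrm{Err}(D)\le64\kappa^2\,\mathrm{Approx}$. For $0<\eta\le c/(5\kappa^2)$,*

$$\mathcal R(\pi_\eta(D))\le\kappa^2\Big(\frac{128\,\mathrm{Approx}}{\eta}+3\eta N'\Big). \tag{5}$$

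*Moreover,*

$$N'\le\frac{\min\{1,|r|_1/c\}}{1-\gamma},\qquad \mathrm{Approx}\le\frac{|D^*-\Pi D^*|_2^2}{1-\gamma}. \tag{6}$$

The theorem requires only that $\mathcal F$ approximate the single function $D^*$. For a reversible chain with $\varepsilon=|D^*-\Pi D^*|_2\le c/5$, the choice $\eta=\varepsilon$ gives a regret of order $\varepsilon/(1-\gamma)$.

The bound is much better for persistent predictors, because both $N'$ and $\mathrm{Approx}$ stay bounded as $h\to0$. To state this, call a sequence of spaces $\mathcal F_K$ satisfying Assumption 3 a *sieve* if every polynomial is the $C^1$ limit of some sequence $v_K\in\mathcal F_K$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold with two strategies, and let $D$ be the population fit on a sieve $\mathcal F_K$. There are constants $C$ and $\varepsilon_K\to0$ such that the following hold for all $K$ and all $h\in(0,1]$.*

1. *In any dimension, $|D-D^*|_2\le\varepsilon_K$.*
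2. *In any dimension, $\mathcal R(\pi_\eta(D))\le\varepsilon_K^2/\eta+C\eta$ for $0<\eta\le c/5$.*
3. *If $d=1$, then $\mathcal R(\pi_0(D))\le\varepsilon_K$.*

*For fixed $K$ and $\eta$, Points 1 and 2 also hold for the sample fit, up to an $o_P(1)$ term in the persistent limit.*

With $\eta$ of order $\varepsilon_K$, the modified rule has regret $O(\varepsilon_K)$ at all decision frequencies. By Proposition 1, arbitrarily small perturbations turn any sieve into a sieve of thin spaces. Suppose that $d\ge2$, Assumption 4 holds and $c<\bar c$. On such a sieve the fitted values are uniformly consistent and the rule with slack is asymptotically optimal. Nevertheless, for every $K$, the original rule loses the whole gain as $h\to0$. The restriction to $d=1$ in Point 3 is therefore sharp.

## 6 Conclusion

With persistent predictors, the switching cost plays two roles in the algorithm. In estimation it becomes an upper bound on the fitted value difference, and in execution it is the level that this difference must exceed. With one predictor the two roles are compatible. With two or more they typically are not, and the rule stops switching. Using a slightly smaller cost in execution than in estimation resolves the conflict.

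The results have limits. We prove the guarantee for the rule with slack only for two strategies, and we do not analyse a data-driven choice of $\eta$. Theorem 2 does not cover every basis: splines, for example, can have flat pieces. It also gives no rate. In particular, we make no claim that the effect is large in the monthly application of CSZ.

## Appendix

### A.1 Remarks on Assumptions

**Assumption 1.** The predictors are a reversible diffusion, reflected at the boundary of the cube and sampled at intervals $h$. They may be correlated. The fourth-moment bound follows from the forward-backward martingale decomposition (Fukushima et al., 2011, Section 5.7), but we simply assume it. The Poincaré inequality gives $L$ a spectral gap, and Rellich's theorem gives it a compact resolvent.

**Assumption 2.** Means and variances of returns are proportional to the length of a period, while the cost of a switch is not. The condition $nh\to\infty$ says that the sample covers a growing span of calendar time.

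**Assumption 3.** Additive polynomials of degree two are the regressors used by CSZ. The boundedness in Theorem 2(a) holds whenever their cap is fixed and does not bind. The proof of that case uses (2) only with $w=1$. It therefore also covers any ridge penalty on the other coefficients in $\mathcal F$.

**Assumption 4.** No switch is worth its cost unless the predictors are consulted. With two strategies, this condition and $c<\bar c$ read $|\mu f|/\delta<c<|(\delta+L)^{-1}f|_\infty$. The interval is nonempty whenever $f$ is not constant.

## Supplement: Proofs

### S.1 Inequalities for Two Strategies

In this section the chain is arbitrary and $D$ is the population fit. For $v\in L_2(\mu)$ put

$$u_v=[v]_c,\quad g_v=v-u_v,\quad e_v=u_v-u^*,\quad k_v=g_v-g^*,\quad \lambda_v=-\langle g^*,e_v\rangle .$$

We drop the subscript when $v=D$. Since $u_v=c\,\mathrm{sign}(g_v)$ wherever $g_v\ne0$,

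$$g_v(u_v-w)\ge0\quad\text{whenever }|w|\le c. \tag{S.1}$$

In particular, $0\le\lambda_v\le\langle e_v,k_v\rangle$. Equation (1) reads $r=g^*+\Gamma u^*$, so the normal equations for $D$ are

$$\langle g+\Gamma u-r,w\rangle=\langle k+\Gamma e,w\rangle=0,\qquad w\in\mathcal F. \tag{S.2}$$

Since $P$ is a contraction in $L_2(\mu)$, expanding the square gives

$$|\Gamma w|_2^2\le2|w|_\Gamma^2. \tag{S.3}$$

**Lemma S.1.** *For every $v\in\mathcal F$, $\mathrm{Err}(D)\le64\kappa^2\mathrm{Err}(v)$.*

**Proof.** Take $w=D-v=(e-e_v)+(k-k_v)$ in (S.2). By (S.1),

$$\langle k,e-e_v\rangle=\langle g-g^*,u-u_v\rangle\ge\lambda-\lambda_v.$$

Hence

$$\lambda+|k|_2^2+|e|_\Gamma^2+\langle\Gamma e,k\rangle\le\lambda_v+\langle k,k_v\rangle+\langle\Gamma e,e_v\rangle+\langle\Gamma e,k_v\rangle .$$

Put $x^2=|e|_\Gamma^2+|k|_2^2$ and $y^2=|e_v|_\Gamma^2+|k_v|_2^2$. By (S.3), $|\langle\Gamma e,k\rangle|\le x^2/\sqrt2$, so the left side is at least $\lambda+x^2/4$. By (S.3) and the Cauchy–Schwarz inequality, the right side is at most

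$$\lambda_v+\sqrt{3+\kappa^2}\,xy\le\lambda_v+x^2/8+8\kappa^2y^2.$$

Thus $\lambda+x^2/2\le4\lambda_v+32\kappa^2y^2\le64\kappa^2(\lambda_v+y^2/2)$. ∎

Next consider a rule that selects $\pm1$ on disjoint sets $S_\pm$ and holds elsewhere. Let $A_t$ be its choice at date $t$, and let $N$ be its expected discounted number of switches. Define

$$s_t(x)=\mathbb E[A_t\mid X_t=x],\qquad s=(1-\gamma)\sum_{t\ge0}\gamma^ts_t,\qquad \nu=\Gamma^\dagger s,$$

where $\dagger$ denotes the adjoint in $L_2(\mu)$. Note that $|s|\le1$ and that $s=\pm1$ on $S_\pm$.

**Lemma S.2.** *The function $\nu$ vanishes outside $S_+\cup S_-$, and $|s|_\Gamma^2=|\nu|_1=2(1-\gamma)N$. The regret of the rule satisfies*

$$2(1-\gamma)\mathcal R=\langle g^*,u^*/c-s\rangle+\langle\nu,cs-u^*\rangle. \tag{S.4}$$

**Proof.** By the Markov property, $\mathbb E[A_{t-1}\mid X_t]=P^\dagger s_{t-1}(X_t)$, where $s_{-1}=0$. Therefore

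$$\nu(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E[A_t-A_{t-1}\mid X_t=x].$$

The increment $A_t-A_{t-1}$ equals $\pm2$ at a switch made in $S_\pm$, and is zero when there is no switch. Hence $\nu$ vanishes outside these sets, and $\langle\nu,s\rangle=|\nu|_1=2(1-\gamma)N$.

The expected return at date $t$ exceeds that of never switching by $\langle r,s_t\rangle/2$. Using $r=g^*+\Gamma u^*$,

$$2(1-\gamma)G=\langle r,s\rangle-c\langle\nu,s\rangle=\langle g^*,s\rangle-\langle\nu,cs-u^*\rangle .$$

For the optimal rule, $s=u^*/c$ on $S_+\cup S_-=\{g^*\ne0\}$. Thus $2(1-\gamma)G^*=\langle g^*,u^*/c\rangle$, and (S.4) follows by subtraction. ∎

Let $\mathrm{Err}_0(v)$ denote (3) without its last term.

**Lemma S.3.** *For any $v\in L_2(\mu)$ and $0<\eta\le c/(5\kappa^2)$,*

$$\mathcal R(\pi_\eta(v))\le2\,\mathrm{Err}_0(v)/\eta+3\kappa^2\eta N'.$$

**Proof.** At a point where $g^*>0$, we have $u^*=c$. Either the point is in $S_+$, so that $s=1$, or $u^*-u_v\ge\eta$. In both cases $1-s\le2(u^*-u_v)/\eta$. The case $g^*<0$ is symmetric. The first term in (S.4) is therefore at most $2\lambda_v/\eta$.

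On $S_+\cup S_-$ we have $|cs-u_v|\le\eta$. The second term in (S.4) is therefore at most

$$\eta|\nu|_1+\langle\Gamma e_v,s\rangle\le(1+\kappa^2/4)\,\eta|s|_\Gamma^2+|e_v|_\Gamma^2/\eta .$$

Together these give

$$\mathcal R\le\mathrm{Err}_0(v)/\eta+\tfrac54\kappa^2\eta N. \tag{S.5}$$

Let $\pi'$ be optimal at cost $c/2$. With gains computed at cost $c$, its optimality implies

$$G(\pi_\eta(v))+cN/2\le G(\pi')+cN'/2\le G^*+cN'/2.$$

Hence $N\le N'+2\mathcal R/c$. After substitution in (S.5), the coefficient of $\mathcal R$ on the right is at most $1/2$, and the result follows. ∎

### S.2 Estimates for Persistent Predictors

Assumptions 1–3 hold in this section. The spectral theorem and the inequalities $ye^{-y}\le1-e^{-y}\le\min\{y,1\}$, $y\ge0$, give

$$|v|_\Gamma^2\lesssim h|v|_{H^1}^2,\quad h|Pv|_{H^1}^2\lesssim|v|_\Gamma^2,\quad h|LPv|_2\le|v-Pv|_2\le|v|_\Gamma. \tag{S.6}$$

Write $\Delta v=v(X_{t+1})-v(X_t)$, and define

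$$\mathcal E_n(v,w)=h^{-1}\mathbb E_n\big[(v(X_t)-\gamma v(X_{t+1}))w(X_t)\big],\qquad \ell_n^a(w)=h^{-1}\mathbb E_n\big[R^a_{t+1}w(X_t)\big].$$

**Lemma S.4.** *In the persistent limit, the following hold in probability, uniformly on bounded subsets of $\mathcal F$:*

$$\mathcal E_n(v,w)\to\mathcal E_\delta(v,w),\qquad \ell_n^a(w)\to\langle f_a,w\rangle,\qquad \mathbb E_n\phi(q(X_t))\to\mu\phi(q).$$

*Here $\phi$ is any fixed locally Lipschitz function, and $X_t$ may be replaced by $X_{t+1}$.*

**Proof.** For a square-integrable $F=F(X_0,X_1)$, let $\zeta_0$ and $\zeta_1$ be its centred conditional means given $X_0$ and $X_1$. Its autocovariance at lag $j\ge1$ is $\langle\zeta_1,P^{j-1}\zeta_0\rangle$. The spectral gap gives

$$\mathrm{Var}(\mathbb E_nF)\lesssim\mathbb EF^2/(nh).$$

If $F$ is antisymmetric, reversibility gives $\zeta_1=-\zeta_0$. Since $P$ is positive semidefinite, the autocovariances are then nonpositive, and $\mathrm{Var}(\mathbb E_nF)\le\mathbb EF^2/n$.

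Now write

$$h\mathcal E_n(v,w)=(1-\gamma)\mathbb E_n[v(X_t)w(X_t)]+\tfrac\gamma2\mathbb E_n[\Delta v\,\Delta w]-\tfrac\gamma2\mathbb E_n\big[\Delta v\,(w(X_t)+w(X_{t+1}))\big].$$

In the first two terms, the summands have second moments $O(h^2)$ once the coefficients are included. In the third they are antisymmetric, with second moment $O(h)$. Hence $\mathcal E_n(v,w)$ has variance $O(1/(nh))$. Its mean $h^{-1}\langle\Gamma v,w\rangle$ tends to $\mathcal E_\delta(v,w)$ by the spectral theorem.

The third limit follows from the first variance bound. So does the second, because $\ell_n^a(w)-\mathbb E_n[f_a(X_t)w(X_t)]$ is an average of martingale differences and has variance $O(1/(nh))$. Uniformity follows from linearity in the first two cases and from a finite net in the third. ∎

**Lemma S.5.** *Let $Z$ be a finite union of sets of the form $\{x:x_i=\xi,\ x_j=\xi'\}$ with $i\ne j$. For each $\epsilon>0$ there is a neighbourhood $U$ of $Z$ whose entrance time $\tau_U=\min\{t\ge0:X_t\in U\}$ satisfies $\mathbb E\gamma^{\tau_U}\le\epsilon$ for all $h\in(0,1]$.*

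**Proof.** We use the Dirichlet principle. The function $p(x)=\mathbb E[\gamma^{\tau_U}\mid X_0=x]$ equals one on $U$ and satisfies $\Gamma p=0$ outside $U$. For any $z\in H^1$ equal to one on $U$,

$$(1-\gamma)\mu p=\langle\Gamma p,1\rangle=|p|_\Gamma^2=\langle\Gamma p,z\rangle\le|p|_\Gamma|z|_\Gamma .$$

By (S.6), $\mu p\le|z|_\Gamma^2/(1-\gamma)\lesssim|z|_{H^1}^2$.

For one set in the union, let $\rho$ be the distance from $(x_i,x_j)$ to $(\xi,\xi')$. For small $\sigma>0$, take $U=\{\rho<\sigma^2\}$ and let $z$ be $\ln(\rho/\sigma)/\ln\sigma$ truncated to $[0,1]$. Integration in polar coordinates gives $|z|_{H^1}^2\lesssim1/\ln(1/\sigma)$. Summing over the sets and taking $\sigma$ small proves the lemma. ∎

### S.3 Proof of Theorem 1

By Lemma S.4, with probability tending to one, $|v|_\infty^2\le C\,\mathbb E_nv(X_t)^2$ for all $v\in\mathcal F$. Then

$$\mathbb E_nv(X_{t+1})^2\le(1+C/n)\,\mathbb E_nv(X_t)^2.$$

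Clipping and least-squares projection are nonexpansive, and $\gamma^2(1+C/n)<1$ when $nh$ is large. The recursion for $D$ is therefore a contraction in the empirical norm.

Put $o_a=(Mq)_a-q_a$. With two strategies, $o_a$ is a continuous function of $D$, and $0\le o_a\le|g|$, where $g=D-[D]_c$. The recursion for $q_a$ is thus a linear contraction with a convergent forcing term. This proves convergence and uniqueness.

The equations (2) can be written as

$$\mathcal E_n(q_a,w)-\ell_n^a(w)=\gamma h^{-1}\mathbb E_n[o_a(X_{t+1})w(X_t)]. \tag{S.7}$$

With $\ell_n=\ell_n^1-\ell_n^{-1}$, their difference is

$$\mathcal E_n(D,w)-\ell_n(w)=-\gamma h^{-1}\mathbb E_n[g(X_{t+1})w(X_t)]. \tag{S.8}$$

Let $v\in\mathcal F$ satisfy $|v|_\infty\le c-\epsilon$ for some $\epsilon>0$, and put $w=D-v$. Then $gw\ge|g|(|g|+\epsilon)$. Writing $y=|g(X_{t+1})|$, we obtain

$$g(X_{t+1})w(X_t)\ge y(y+\epsilon-|\Delta w|)\ge\max\Big\{\epsilon y-\frac{(\Delta w)^2}{4},\ -\frac{(\Delta w)^4}{4\epsilon^2}\Big\}. \tag{S.9}$$

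*Boundedness.* Telescoping gives

$$h\mathcal E_n(D,D)\ge(1-\gamma)\mathbb E_nD(X_t)^2+\tfrac\gamma2\mathbb E_n(\Delta D)^2-|D|_\infty^2/n.$$

Combine this with (S.8) and the first bound in (S.9), taking $v=0$ and $\epsilon=c$:

$$\frac{1-\gamma}{h}\mathbb E_nD(X_t)^2+\frac{\gamma c}{h}\mathbb E_n|g(X_{t+1})|\le\ell_n(D)+\frac{|D|_\infty^2}{nh}.$$

By Lemma S.4, $|D|_\infty=O_P(1)$ and $\mathbb E_n|g(X_{t+1})|=O_P(h)$. Taking $w=q_a$ in (S.7) now gives $\mathcal E_n(q_a,q_a)\le O_P(1)|q_a|_\infty$. Since $\mathcal E_\delta$ is positive definite on $\mathcal F$, we conclude that $|q_a|_\infty=O_P(1)$.

*Identification.* Let $\tilde D$ be a limit in distribution of $D$ along a subsequence. By Lemma S.4, $\mu|\tilde D-[\tilde D]_c|=0$. By continuity, $|\tilde D|_\infty\le c$ almost surely. For fixed $v$ with $|v|_\infty<c$, the second bound in (S.9) gives

$$\mathcal E_n(D,D-v)-\ell_n(D-v)\le\frac{\mathbb E_n(\Delta w)^4}{4\epsilon^2h}=O_P(h).$$

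Here we used the fourth-moment bound and the fact that $w$ has Lipschitz constant $O_P(1)$. Thus, almost surely,

$$\mathcal E_\delta(\tilde D,\tilde D-v)\le\langle f,\tilde D-v\rangle .$$

This holds simultaneously for a countable dense set of such $v$, and hence for every feasible $v$. It is the first-order condition of the strictly convex problem (4), so $\tilde D=D_0$. ∎

### S.4 Proof of Proposition 1

This is a standard transversality count. The cube is the disjoint union of its relatively open faces, including its interior and its vertices. Fix faces $F_0,\dots,F_K$, not necessarily distinct, whose dimensions sum to $d'$. Let $J$ be the dimension of the space of tuples $p=(p_1,\dots,p_K)$.

For a unit vector $\theta\in\mathbb R^K$, put $v=\sum_k\theta_k(\varphi_k+p_k)$. Consider all $(p,\theta,x_0,\dots,x_K)$ with distinct $x_i\in F_i$. They form a manifold of dimension $J+K-1+d'$. Impose the following $d'+K$ equations: the gradient of $v$ along $F_i$ vanishes at $x_i$ for every $i$, and $v(x_i)=v(x_0)$ for $i\ge1$.

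These equations are $C^1$, and their derivative in $p$ is onto. Indeed, polynomials of degree at most $2K+1$ can match arbitrary values and gradients at $K+1$ distinct points: multiply each $\prod_{j\ne i}|x-x_j|^2$ by a suitable affine function and add.

The solutions therefore form a $C^1$ manifold of dimension $J-1$, possibly empty, whose projection onto $p$ is Lebesgue null. There are finitely many choices of faces, and any $K+1$ distinct maximisers of $v$ would solve the equations for one of them. Hence, for almost every $p$, each nonconstant member of the span has at most $K$ maximisers. ∎

### S.5 Proof of Theorem 2

In both cases $q$ is tight. By passing to a subsequence and using Skorokhod's representation, we may argue as if $q\to q^0$ and the limits in Lemma S.4 held deterministically.

Equation (S.7) is valid for any number of strategies. With $w=1$ it gives

$$\gamma h^{-1}\mathbb E_no_a(X_{t+1})\to\delta\,\mu q_a^0-\mu f_a. \tag{S.10}$$

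In particular $\mathbb E_no_a(X_{t+1})\to0$, so $\mu((Mq^0)_a-q_a^0)=0$. The integrand is continuous and nonnegative. Hence $q^0_{a'}-q^0_a\le c$ everywhere, for all $a,a'$.

No such difference is identically $c$. Suppose that $q_{a'}^0-q_a^0\equiv c$. Then $q^0_{a''}\le q^0_{a'}$ for every $a''$, so eventually $o_{a'}\equiv0$. Since $o_a\ge0$, subtracting (S.10) for $a$ from (S.10) for $a'$ gives $\delta c-\mu(f_{a'}-f_a)\le0$. This contradicts Assumption 4.

Each set $\{q^0_{a'}-q^0_a=c\}$ is therefore either empty or the set of maximisers of a nonconstant member of $\mathcal F$. Under (a) it is finite. Under (b) the difference is $\pm D_0$, and a maximiser must maximise each additive component. At least two components are nonconstant polynomials, so two coordinates are confined to finite sets. Since $d\ge2$, in both cases all these sets lie in a set $Z$ of the kind in Lemma S.5.

Let $U$ be the neighbourhood given by that lemma. By compactness and uniform convergence, eventually $\max_{a,a'}(q_{a'}-q_a)<c$ outside $U$. Then $\tau\ge\tau_U$, so $\mathbb E[\gamma^\tau\mid q]\le\epsilon$. As $\epsilon$ is arbitrary, the rule freezes. It agrees with never switching until $\tau$, so its gain before costs is at most

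$$\frac{2h\max_a|f_a|_\infty}{1-\gamma}\,\mathbb E[\gamma^\tau\mid q]\to0 .$$

For the last assertion, put $w_h=h\Gamma^{-1}(f_{a'}-f_a)$. Consider the policy that moves from $a$ to $a'$ at date zero if $w_h(X_0)>c$, and never switches otherwise. Its gain is $\mu(w_h-c)_+/|\mathcal A|$. By the spectral theorem, $w_h\to(\delta+L)^{-1}(f_{a'}-f_a)$ in $L_2(\mu)$. If $c<\bar c$, the limiting gain is positive for some ordered pair $a,a'$. ∎

### S.6 Proof of Theorem 3

The bound on $\mathrm{Err}(D)$ is Lemma S.1, and (5) then follows from Lemma S.3.

Clearly $N'\le1/(1-\gamma)$. The optimal gain at cost $c/2$ is nonnegative, and no gain before costs exceeds $|r|_1/(2(1-\gamma))$. Hence $cN'\le|r|_1/(1-\gamma)$. Finally, $0\le\lambda_v\le\langle e_v,k_v\rangle$ gives

$$(1-\gamma)\mathrm{Err}(v)\le|e_v|_2^2+\langle e_v,k_v\rangle+\tfrac12|k_v|_2^2\le|e_v+k_v|_2^2=|v-D^*|_2^2 .$$

This proves (6). ∎

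### S.7 Proof of Theorem 4

Here $\kappa=1$, and implicit constants do not depend on $h$ or $K$.

*Approximation.* Since $\Gamma u^*=r-g^*$ and $|g^*|\le|r|$, we have $|\Gamma u^*|_2\lesssim h$ and $|u^*-Pu^*|_2\lesssim h$. By (S.6), there is a constant $C_0$ such that, for every $h$,

$$Pu^*\in\mathcal W=\{w:|w|_\infty\le c,\ |Lw|_2\le C_0\}.$$

This set is relatively compact in $H^1$, because $L$ has a compact resolvent. Put

$$\omega_K=\sup_{w\in\mathcal W}\inf\big\{|v-w|_{H^1}:v\in\mathcal F_K,\ |v|_\infty\le c\big\}.$$

By reflecting, mollifying and shrinking, each $w\in\mathcal W$ is an $H^1$ limit of smooth functions with supremum norm less than $c$. These can be approximated in $C^1$ by polynomials, and hence by the sieve. The infimum therefore tends to zero for each $w$. It is 1-Lipschitz in $w$, so $\omega_K\to0$ by compactness.

Choose $v\in\mathcal F_K$ with $|v|_\infty\le c$ and $|v-Pu^*|_{H^1}\le\omega_K$. By (3) and (S.6), $\mathrm{Err}(v)\lesssim\omega_K+h$. Next, put $\tilde\omega_K=\omega_K+|f-\Pi f|_2$, which also tends to zero. By (1), $h\Pi f+\gamma v$ is within $\tilde\omega_K$ of $D^*$ in $L_2(\mu)$, so (6) gives $\mathrm{Approx}\lesssim\tilde\omega_K^2/h$. Combining the two bounds with Lemma S.1,

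$$\mathrm{Err}(D)\lesssim\mathrm{Approx}\lesssim\omega_K+\min\{h,\tilde\omega_K^2/h\}\lesssim\tilde\omega_K. \tag{S.11}$$

*Points 1 and 2.* The inequality $(1-\gamma)|e|_2^2\le|e|_\Gamma^2$ gives $|D-D^*|_2^2\le4\,\mathrm{Err}(D)$. By (6), $N'\lesssim1$. Both points now follow from (S.11) and (5), with $\varepsilon_K$ a multiple of $\sqrt{\tilde\omega_K}$.

*The sample fit.* Fix $K$ and denote the sample fit by $\hat D$. By Theorem 1, both $\hat D$ and $D$ tend to $D_0$, which extends Point 1. The map $v\mapsto[v]_c$ from $\mathcal F_K$ to $H^1$ is continuous at $D_0$. This follows by dominated convergence, because $\nabla g_v=1_{\{|v|>c\}}\nabla v$ and $\nabla D_0=0$ almost everywhere on $\{|D_0|=c\}$. Hence $|[\hat D]_c-[D]_c|_{H^1}=o_P(1)$. By (S.6) and $|g^*|\lesssim h$,

$$\mathrm{Err}_0(\hat D)\le2\,\mathrm{Err}_0(D)+o_P(1).$$

Lemma S.3 applies to any function, and so extends Point 2.

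*Point 3.* Apply Lemma S.2 to $\pi_0(D)$. By (S.11),

$$|e|_\Gamma+|k|_2\lesssim\sqrt{h\tilde\omega_K}.$$

Also $|u^*|_\Gamma^2=\langle\Gamma u^*,u^*\rangle\lesssim h$, so $|u|_\Gamma+|g|_2\lesssim\sqrt h$. Taking $w=D$ in (S.2) and using (S.3),

$$c|g|_1\le\langle g,D\rangle=\langle r,D\rangle-|u|_\Gamma^2-\langle\Gamma u,g\rangle\lesssim h.$$

Hence $|k|_1\lesssim h$.

There is no slack, so $cs=u$ wherever $\nu\ne0$. It follows that $c|s|_\Gamma^2=\langle\nu,u\rangle\le|s|_\Gamma|u|_\Gamma$, and so $|s|_\Gamma\lesssim\sqrt h$. The second term in (S.4) is therefore

$$\langle\nu,e\rangle\le|s|_\Gamma|e|_\Gamma\lesssim h\sqrt{\tilde\omega_K}.$$

For the first term, put $z=u^*/c-s$. Then $|z|_\Gamma\lesssim\sqrt h$, and (S.6) gives $|z-Pz|_2\lesssim\sqrt h$ and $|Pz|_{H^1}\lesssim1$. We have $\langle g,z\rangle\le0$, because $s=\mathrm{sign}(g)$ wherever $g\ne0$. By (S.2), for any $v\in\mathcal F_K$,

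$$\langle g^*,z\rangle\le-\langle k,z\rangle=-\langle k,z-Pz\rangle-\langle k,Pz-v\rangle+\langle\Gamma e,v\rangle. \tag{S.12}$$

Take $v=\Pi^1_KPz$, where $\Pi^1_K$ is the $H^1$ projection onto $\mathcal F_K$. Let $\omega'_K$ be the norm of $I-\Pi^1_K$ as an operator from $H^1$ to $C([-1,1])$. The three terms on the right of (S.12) are then bounded by constant multiples of $h\sqrt{\tilde\omega_K}$, $h\omega'_K$ and $h\sqrt{\tilde\omega_K}$. Consequently,

$$\mathcal R(\pi_0(D))\lesssim\sqrt{\tilde\omega_K}+\omega_K'.$$

It remains to show that $\omega'_K\to0$. For any bounded sequence $w_K$ in $H^1$, the residuals $(I-\Pi^1_K)w_K$ tend weakly to zero, because $\Pi^1_K\to I$ strongly. When $d=1$, the embedding of $H^1$ in $C([-1,1])$ is compact, so they tend to zero uniformly. Enlarging $\varepsilon_K$ completes the proof. ∎

## References

Aïd, R., L. Campi, N. Langrené and H. Pham (2014). A probabilistic numerical method for optimal multiple switching problems in high dimension. *SIAM Journal on Financial Mathematics* 5, 191–231.

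Baird, L. C. (1994). Reinforcement learning in continuous time: advantage updating. *IEEE International Conference on Neural Networks*.

Blanchet, J., L. Hao and R. Xu (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.

Cordoni, F., A. Sancetta and Y. Zhao (2023). Dynamic strategy selection. arXiv:2307.04754, revised version.

E, W. and E. Vanden-Eijnden (2006). Towards a theory of transition paths. *Journal of Statistical Physics* 123, 503–523.

Falk, R. S. (1974). Error estimates for the approximation of a class of variational inequalities. *Mathematics of Computation* 28, 963–971.

Fukushima, M., Y. Oshima and M. Takeda (2011). *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter.

Hamadène, S. and M. Jeanblanc (2007). On the starting and stopping problem: application in reversible investments. *Mathematics of Operations Research* 32, 182–192.

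Mladenov, M., O. Meshi, J. Ooi, D. Schuurmans and C. Boutilier (2019). Advantage amplification in slowly evolving latent-state environments. arXiv:1905.13559.

Mou, W. (2026). Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.

Mou, W. and Y. Zhu (2024). On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966.

Nochetto, R. H. (1986). A note on the approximation of free boundaries by finite element methods. *Mathematical Modelling and Numerical Analysis* 20, 355–368.

Shiryaev, A. N. (1978). *Optimal Stopping Rules*. Springer.

Tallec, C., L. Blier and Y. Ollivier (2019). Making deep Q-learning methods robust to time discretization. *International Conference on Machine Learning*.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B* 58, 267–288.

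Tsitsiklis, J. N. and B. Van Roy (1999). Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control* 44, 1840–1851.

Van Roy, B. (2010). On regression-based stopping times. *Discrete Event Dynamic Systems* 20, 307–324.
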